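\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{\textbf{Ordered iterates of bivariate copulas: singular components and branching processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric bivariate copula can be extended to any number of variables by sorting the arguments and combining them one at a time, starting from the smallest. We call the copula iterable if all these extensions are copulas. Kimberling's theorem decides which Archimedean copulas are iterable. Here neither associativity nor smoothness is assumed. After a reduction by ordinal sums, and under a separation condition on the diagonals of the extensions, we prove that a copula is iterable if and only if it is generated by a nondecreasing continuous-state branching process. For an iterable copula, the condition can fail only when the de Finetti measure is purely atomic near the origin, and an example shows that it cannot be omitted. Two classifications follow that need no such condition. A copula without mass on the main diagonal is iterable exactly when it is an ordinal sum of Kimberling's Archimedean copulas. The iterable extreme-value copulas other than the upper Fr\'echet bound correspond one-to-one to the Bernstein functions with drift at least one.
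\\
\textbf{\textit{Keywords:}} Transformed copula; Singular component; Kimberling's theorem; Branching process; Exchangeable sequence.
\end{abstract}

\section{Introduction}

Copulas describe the dependence in a random vector separately from its margins (Nelsen, 2006). A model for a large homogeneous portfolio calls for a consistent family of copulas, one in each dimension. If several members of the portfolio may default at the same moment, these copulas must also put mass on the diagonals.

The classical passage from two dimensions to all dimensions uses an Archimedean copula $\varphi^{-1}(\varphi(u)+\varphi(v))$. This operation is associative, so it can be applied repeatedly. Kimberling (1974) proved that the result is a copula in every dimension if and only if $\varphi^{-1}$ is completely monotone. The corresponding frailty model is due to Marshall and Olkin (1988), and the criterion in a fixed dimension to McNeil and Ne\v{s}lehov\'a (2009). Kimberling's copulas have no mass on the main diagonal.

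Simultaneous defaults are obtained by letting the formula depend on the order of the arguments. Durante et al.\ (2007a) did this for bivariate Archimedean copulas, and multivariate versions were given by Durante et al.\ (2007b) and Xie et al.\ (2017a). Mai et al.\ (2016) characterized the copulas that are products of functions of the ordered arguments. Xie et al.\ (2017b) allowed an arbitrary base copula $C$ and introduced the transformed (TF) copula
\begin{equation}\label{TF}
C_{\phi,\psi}(u,v)=\phi^{[-1]}\big(C(\phi(u\wedge v),\psi(u\vee v))\big),
\end{equation}
where $\phi,\psi$ are increasing functions and $\phi^{[-1]}$ is the pseudo-inverse of $\phi$. Their construction is bivariate. The multivariate families just mentioned all rely on an additive or multiplicative form, which a general copula does not have.

Sorting the arguments, as in \eqref{TF}, makes repeated application meaningful without such a form. For a symmetric bivariate copula $T$, define the \emph{ordered iterates} by $T^{[1]}(u)=u$ and
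\begin{equation}\label{iter}
T^{[d]}(u_1,\dots,u_d)=T\big(T^{[d-1]}(u_{(1)},\dots,u_{(d-1)}),\,u_{(d)}\big),
\end{equation}
where $u_{(1)}\le\dots\le u_{(d)}$ are the sorted arguments. These functions are symmetric, they are consistent in $d$, and all their bivariate margins equal $T$. We call $T$ \emph{iterable} if every $T^{[d]}$ is a copula, and we ask which copulas are iterable. The results are as follows.

(1). \emph{Construction.} A nondecreasing continuous-state branching process, used as a random cumulative hazard, gives an iterable copula, which we call a branching copula (Theorem \ref{thm:suff}). Kimberling's copulas and their TF versions come from the branching processes with affine exponents. Under explicit conditions, \eqref{TF} maps branching copulas to branching copulas.

(2). \emph{Characterization.} It suffices to treat copulas with $T(u,u)<u$ on $(0,1)$. If such a copula satisfies the separation condition \eqref{sep}, it is iterable if and only if it is a branching copula. If it is iterable and violates \eqref{sep}, its de Finetti measure is purely atomic near $0$ (Theorem \ref{thm:main}). This remaining class contains copulas that are not branching copulas, and we do not classify it.

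(3). \emph{Necessity of the singular component.} With no further assumption, an iterable copula that puts no mass on the main diagonal is an ordinal sum of Kimberling's copulas (Theorem \ref{thm:sing}). Thus every non-associative iterable copula has a singular component along the diagonal.

(4). \emph{Extreme-value copulas.} All iterable extreme-value copulas are found. Apart from the upper Fr\'echet bound, each is determined by one Bernstein function, which also gives its tail dependence coefficient and its diagonal mass (Theorem \ref{thm:ev}).

Section 2 introduces branching copulas and gives examples. Section 3 proves the characterization and the result on the singular component. Section 4 treats extreme-value copulas, and Section 5 concludes. Two counterexamples are verified in the Appendix.

\section{The family of branching copulas}

This section fixes the notation, defines branching copulas and proves that they are iterable. We then relate them to TF copulas.

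\subsection{Preliminaries}

The Laplace transform of a random variable $Z\in[0,\infty]$ is $L(b)=\E e^{-bZ}$, $b>0$. The values $L(1),L(2),\dots$ are the moments of $e^{-Z}$, so they determine the law of $Z$. A Bernstein function is a nonnegative function on $(0,\infty)$ with completely monotone derivative. Equivalently,
$$g(b)=a+\theta b+\int_{(0,\infty)}(1-e^{-by})\,\nu(dy),$$
where $a,\theta\ge0$ and $\int(1\wedge y)\,\nu(dy)<\infty$. The number $\theta=\lim_{b\to\infty}g(b)/b$ is the drift. We use the following facts (Schilling et al., 2012, Chapters 3 and 5).
\begin{itemize}
\item Bernstein functions form a convex cone that is closed under composition and under finite pointwise limits.
\item If $g$ is a Bernstein function and $z>0$, then $e^{-zg}$ is the Laplace transform of a law on $[0,\infty]$.
\item If $L$ is the Laplace transform of a law on $[0,\infty]$, then $1-L$ is a Bernstein function.
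\end{itemize}
Let
$$\B=\{f:\ f-\id\ \text{is a Bernstein function}\}$$
be the set of Bernstein functions with drift at least one. It is closed under finite pointwise limits. It is also closed under composition, since $f_1\circ f_2-\id=(f_1-\id)\circ f_2+(f_2-\id)$.

Throughout, $T$ is a symmetric bivariate copula and $M(u,v)=u\wedge v$. We call $T$ \emph{irreducible} if $T(u,u)<u$ for all $u\in(0,1)$. In general, $\{u:T(u,u)<u\}$ is a union of disjoint open intervals $(a_j,b_j)$, and $T$ is the ordinal sum of irreducible copulas $T_j$ on these intervals (Mesiar and Sempi, 2010). This means that
$$T(u,v)=a_j+(b_j-a_j)\,T_j\Big(\frac{u-a_j}{b_j-a_j},\frac{v-a_j}{b_j-a_j}\Big)\quad\text{on }[a_j,b_j]^2,$$
and $T=M$ elsewhere. We call the $T_j$ the components of $T$.

\begin{prop}\label{prop:ord}
$T$ is iterable if and only if all its components are iterable.
\end{prop}
\begin{proof}
By induction on $d$, if $u_{(1)}\in[a_j,b_j]$, then
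$$T^{[d]}(u_1,\dots,u_d)=a_j+(b_j-a_j)\,T_j^{[d]}\Big(\frac{u_1\wedge b_j-a_j}{b_j-a_j},\dots,\frac{u_d\wedge b_j-a_j}{b_j-a_j}\Big).$$
If $u_{(1)}$ lies in none of the intervals $(a_j,b_j)$, the value is $u_{(1)}$. Hence $T_j^{[d]}$ is $d$-increasing whenever $T^{[d]}$ is. Conversely, suppose that all $T_j^{[d]}$ are copulas. Rescale the measure of $T_j^{[d]}$ to $[a_j,b_j]^d$ with total mass $b_j-a_j$, and add the image under $u\mapsto(u,\dots,u)$ of Lebesgue measure on the rest of $[0,1]$. The resulting measure has distribution function $T^{[d]}$.
\end{proof}

Write $\delta_n(u)=T^{[n]}(u,\dots,u)$. We call $T$ \emph{separating} if for every $v\in(0,1)$ there is $u\in(0,v)$ such that
\begin{equation}\label{sep}
\text{for every }k\ge1\text{ there is }n\ge1\text{ with }\ \delta_n(u)<\delta_{n+k}(v).
\end{equation}
In words, no fixed head start keeps the diagonal sequence at $v$ below the one at $u$. For example, a strict Archimedean copula has $\delta_n(u)=\varphi^{-1}(n\varphi(u))$, and \eqref{sep} holds for all $u<v$.

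\subsection{Definition of the branching copula}

A \emph{branching generator} is a family $(L_t)_{t>0}$ with the following properties.
\begin{itemize}
\item[(G1)] $L_t$ is the Laplace transform of a law on $(0,\infty]$, and $L_t(1)=e^{-t}$.
\item[(G2)] For $0<t\le x$ there is $f_{t,x}\in\B$ such that $L_x=L_t\circ f_{t,x}$.
\end{itemize}
Each $L_t$ decreases strictly to $0$. Hence $f_{t,x}$ is unique, and $f_{t,x}=f_{t,r}\circ f_{r,x}$ for $t\le r\le x$. The \emph{branching copula} with this generator is
\begin{equation}\label{br}
T(u,v)=L_t\big(1+L_t^{-1}(u\wedge v)\big),\qquad t=-\log(u\vee v),\quad u,v\in(0,1),
\end{equation}
with $T=M$ on the boundary of the square. Since $1=L_t^{-1}(u\vee v)$, this is an Archimedean formula whose generator depends on the larger argument.

\begin{thm}\label{thm:suff}
Let $(L_t)$ be a branching generator. Then \eqref{br} is an irreducible iterable copula, and it determines $(L_t)$. There is a Markov process $(Z_t)_{t>0}$ in $(0,\infty]$, with $Z_t\le Z_x$ a.s.\ for $t\le x$, such that
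\begin{equation}\label{csbp}
\E e^{-bZ_t}=L_t(b),\qquad \E\big[e^{-bZ_x}\mid Z_r,\ r\le t\big]=e^{-f_{t,x}(b)Z_t},
\end{equation}
and, for all $d\ge1$ and $t_1,\dots,t_d>0$,
\begin{equation}\label{rep}
T^{[d]}(e^{-t_1},\dots,e^{-t_d})=\E\exp(-Z_{t_1}-\dots-Z_{t_d}).
\end{equation}
\end{thm}
\begin{proof}
For $0<z<\infty$, the function $e^{-zf_{t,x}}$ is the Laplace transform of a law on $[z,\infty]$. With $\infty$ absorbing, these laws form transition kernels. They satisfy the Chapman--Kolmogorov equations and, by (G2), carry the law with transform $L_t$ to the law with transform $L_x$. Kolmogorov's extension theorem gives $(Z_t)$.

Let $t_1\ge\dots\ge t_d$, and put $b_1=1$ and $b_{j+1}=1+f_{t_{j+1},t_j}(b_j)$. By \eqref{csbp} and induction,
$$\E\big[\exp(-Z_{t_1}-\dots-Z_{t_j})\mid Z_r,\ r\le t_j\big]=e^{-b_jZ_{t_j}},$$
and the mean of this variable is $L_{t_j}(b_j)\le e^{-t_j}$. By (G2) and \eqref{br},
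$$L_{t_{j+1}}(b_{j+1})=L_{t_{j+1}}\big(1+L_{t_{j+1}}^{-1}(L_{t_j}(b_j))\big)=T\big(L_{t_j}(b_j),e^{-t_{j+1}}\big).$$
This proves \eqref{rep}.

Put $F(e^{-t})=e^{-Z_t}$, $F(0)=0$ and $F(1)=1$. Then $T^{[d]}(u_1,\dots,u_d)=\E\prod_iF(u_i)$ on $[0,1]^d$, and $\E F(u)=u$. The $T^{[d]}$-volume of $\prod_i[u_i,v_i]$ is $\E\prod_i(F(v_i)-F(u_i))\ge0$, so $T^{[d]}$ is a copula. Finally, $\delta_n(e^{-t})=L_t(n)$. Hence $T$ determines $L_t$, and $T$ is irreducible because $L_t(2)<L_t(1)$.
\end{proof}

\begin{rem}
Equation \eqref{csbp} is the defining property of a time-inhomogeneous continuous-state branching process; see Gumenyuk et al.\ (2022) for the correspondence with families of Bernstein functions. By \eqref{rep}, $Z$ is the common cumulative hazard of conditionally independent lifetimes. A jump of $Z$ causes simultaneous defaults, and the added hazard then branches in turn. Condition (G2) resembles the nesting condition for hierarchical Archimedean copulas (McNeil, 2008; Hering et al., 2010). There the hierarchy is fixed in advance, whereas here it is selected by the values of the arguments.
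\end{rem}

\subsection{Some classes of branching copulas}

\begin{example}\label{ex:aff}
(Affine exponents) Let $\varphi$ be a strict Archimedean generator with completely monotone inverse. Let $\chi$ be continuous on $(0,1]$ and positive on $(0,1)$, with $\chi(1)=0$, and suppose that $\chi$ and $\varphi-\chi$ are nonincreasing. Then
$$L_t(b)=\varphi^{-1}\big(\varphi(e^{-t})+(b-1)\chi(e^{-t})\big)$$
satisfies (G1). The functions $f_{t,x}$ are affine, with slope at least one and nonnegative intercept, so (G2) holds. The iterates are
$$T^{[d]}(u_1,\dots,u_d)=\varphi^{-1}\Big(\varphi(u_{(1)})+\sum_{i=2}^d\chi(u_{(i)})\Big).$$
For $\chi=\varphi$ these are Kimberling's copulas. In general they have the two-generator form of Durante et al.\ (2007a,b) and Xie et al.\ (2017a).
\end{example}

The next proposition extends TF copulas with a branching base to all dimensions. The use of probability generating functions as distortions is classical; see Morillas (2005) and Herrmann et al.\ (2026). Values at $0$ are understood as right limits.

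\begin{prop}\label{prop:TF}
Let $C$ be a branching copula with generator $(K_r)$, and let $\phi^{-1}$ be the probability generating function of a random variable in $\{1,2,\dots\}$. Let $\psi$ be continuous and nondecreasing on $[0,1]$, with $\phi\le\psi<1$ on $(0,1)$. Define $r(t)>0$ and $c(t)\ge0$ by
$$e^{-r(t)}=\psi(e^{-t}),\qquad K_{r(t)}(1+c(t))=\phi(e^{-t}).$$
If $K_{r(t)}(c(t))$ is nonincreasing in $t$, then $C_{\phi,\psi}$ is a branching copula, and hence iterable.
\end{prop}
\begin{proof}
Put $L_t(b)=\phi^{-1}(K_{r(t)}(b+c(t)))$. The inner function is the Laplace transform of a law on $(0,\infty]$, and $L_t$ is the transform of a random sum of at least one independent term with that law. Also $L_t(1)=e^{-t}$, so (G1) holds.

For $t\le x$, write $K_{r(x)}=K_{r(t)}\circ k$ with $k\in\B$, and put $f(b)=k(b+c(x))-c(t)$. The derivative of $f-\id$ is completely monotone. Moreover $f(0)\ge0$, because
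$$K_{r(t)}\big(k(c(x))\big)=K_{r(x)}(c(x))\le K_{r(t)}(c(t)).$$
Thus $f\in\B$ and $L_x=L_t\circ f$. Finally, for $0<s\le e^{-t}$,
$$L_t(1+L_t^{-1}(s))=\phi^{-1}\big(K_{r(t)}(1+K_{r(t)}^{-1}(\phi(s)))\big)=\phi^{-1}\big(C(\phi(s),\psi(e^{-t}))\big).\qedhere$$
\end{proof}

For an Archimedean base, the monotonicity assumption says that $\varphi\circ\phi-\varphi\circ\psi$ is nonincreasing. This is the condition used in dimension two by Xie et al.\ (2017b, Example 2.3). Branching copulas with non-affine exponents are given in Section 4.

\section{Characterization of iterable copulas}

We now prove the converse of Theorem \ref{thm:suff} for separating copulas. The recursion \eqref{iter} forces many conditional expectations to lie on one totally ordered curve of random variables. We show that this curve consists of the powers of a single variable, which is the branching property.

\subsection{Preliminary lemmas}

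In this subsection $T$ is iterable and irreducible. Since the $T^{[d]}$ are symmetric and consistent, they are the distribution functions of an exchangeable sequence $(U_i)$. By de Finetti's theorem, the $U_i$ are conditionally independent with a common random law $G$, which we call the de Finetti measure of $T$ (see Mai, 2020a). Put
$$S_t=G\big([0,e^{-t})\big),\qquad t\ge0.$$
This process is nonincreasing and right-continuous, and
\begin{equation}\label{mom}
\E[S_{t_1}\cdots S_{t_d}]=T^{[d]}(e^{-t_1},\dots,e^{-t_d}).
\end{equation}
In particular $\E S_t=e^{-t}$, so $t\mapsto S_t$ is continuous in $L^1$. Relations between random variables are meant almost surely, and quotients by $S_t$ are set to $0$ on $\{S_t=0\}$.

Let $\F_t^0=\sigma(S_r:r\le t)$ and $\F_t=\bigcap_{r>t}\F_r^0$. For $t>0$ define $\xi_t(0)=0$ and
$$\xi_t(s)=\E[S_{-\log s}\mid\F_t]\quad(0<s\le e^{-t}),\qquad \X_t=\{\xi_t(s):0\le s\le e^{-t}\}.$$
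The map $s\mapsto\xi_t(s)$ is nondecreasing and $\E\xi_t(s)=s$, so it is an isometry into $L^1$. Consequently $\X_t$ is closed in $L^1$, and
\begin{equation}\label{chain}
X,X'\in\X_t,\quad \E X\le\E X'\quad\Longrightarrow\quad X\le X'.
\end{equation}
By the tower property, $\E[X\mid\F_t]\in\X_t$ whenever $X\in\X_x$ and $x\ge t$.

\begin{lem}\label{lem:basic}
Let $t>0$.

(1). If $n\ge1$ and $x_1,\dots,x_n\ge t$, then $\E[S_{x_1}\cdots S_{x_n}\mid\F_t]\in\X_t$. In particular, $S_t^n\in\X_t$ and $S_t\X_t\subset\X_t$.

(2). If $0\le X\le S_t$ and $S_t^nX\in\X_t$ for some integer $n\ge0$, then $X\in\X_t$.

(3). $S_t<1$, and every nonzero $X\in\X_t$ satisfies $X\ge S_t^k$ for all large integers $k$.
\end{lem}
\begin{proof}
(1). Let $r>t$ and $Y=\prod_iS_{x_i\vee r}$. Then $0<\E Y\le e^{-r}$. For $r\ge q_1\ge\dots\ge q_k$, equations \eqref{iter} and \eqref{mom} give
$$\E[YS_{q_1}\cdots S_{q_k}]=T\big(\cdots T(\E Y,e^{-q_1})\cdots,e^{-q_k}\big).$$
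The same formula holds for $Y'=S_{-\log\E Y}$, and $\E Y'=\E Y$. By the monotone class theorem, $\E[Y-Y'\mid\F_r^0]=0$. Hence $\E[Y\mid\F_t]=\xi_t(\E Y)$. Now let $r\downarrow t$.

(2). The function $s\mapsto\E[S_t^n\xi_t(s)]$ runs continuously from $0$ to $\E S_t^{n+1}$, so it takes the value $\E[S_t^nX]$ at some $s$. By (1) and \eqref{chain}, $S_t^nX=S_t^n\xi_t(s)$. Both $X$ and $\xi_t(s)$ vanish on $\{S_t=0\}$, so they are equal.

(3). The indicator of $\{S_t=1\}$ is $\lim_nS_t^n$, so it equals $\xi_t(p)$, where $p=\PP(S_t=1)<1$. Suppose that $p>0$. Then $S_{-\log p}\in[0,1]$ has an indicator as its conditional expectation, and therefore equals that indicator. This gives $T(p,p)=\E S_{-\log p}^2=p$, contrary to irreducibility. Thus $S_t<1$ and $\E S_t^k\to0$. The last claim follows from \eqref{chain}.
\end{proof}

For $0<t\le x$ put $A_{t,x}=\{S_x=S_t>0\}$, and call $[t,x]$ \emph{quiet} if $\PP(A_{t,x})>0$. Subintervals of a quiet interval are quiet. Note that $(S_x/S_t)^n\downarrow\mathbf 1_{A_{t,x}}$ as $n\to\infty$.

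\begin{lem}\label{lem:quiet}
Let $0<t<x$.

(1). $[t,x]$ is quiet if and only if there is $k\ge1$ such that $\delta_n(e^{-x})\ge\delta_{n+k}(e^{-t})$ for all $n\ge1$. In that case
\begin{equation}\label{flat}
\PP(A_{r,x}\mid\F_r)\ge S_r^k\qquad\text{for every }r\in[t,x].
\end{equation}

(2). If $t<r<x$ and both $[t,r]$ and $[r,x]$ are quiet, then $[t,x]$ is quiet.

(3). If $[t,x]$ is quiet, then, a.s.\ on $\{S_x>0\}$, the path of $S$ takes finitely many values on $[t,x]$.
\end{lem}
\begin{proof}
(1). By Lemma \ref{lem:basic}, $\E[S_x^{n+1}/S_t^n\mid\F_t]\in\X_t$. Letting $n\to\infty$ gives $S_t\,\PP(A_{t,x}\mid\F_t)\in\X_t$. If $[t,x]$ is quiet, this variable is nonzero, so it is at least $S_t^{k+1}$ for some $k\ge1$. Then
$$\E S_x^n\ge\E[S_t^n\mathbf 1_{A_{t,x}}]\ge\E S_t^{n+k},$$
which is the stated inequality.

Conversely, that inequality gives $\E S_x^n\ge\E S_r^{n+k}$ for $r\in[t,x]$. By \eqref{chain}, $\E[S_x^n\mid\F_r]\ge S_r^{n+k}$. Dividing by $S_r^n$ and letting $n\to\infty$ gives \eqref{flat}. The case $r=t$ shows that $[t,x]$ is quiet.

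(2). By \eqref{flat} for $[r,x]$, we have $\PP(A_{t,x})\ge\E[\mathbf 1_{A_{t,r}}S_r^k]>0$.

(3). Fix $\varepsilon\in(0,1)$ and a partition $t=r_0<\dots<r_m=x$. Let $N$ be the number of points $r_i$ with $S_{r_i}<S_{r_{i-1}}$, let $\sigma_j$ be the $j$th such point, and put $D_j=\{N\ge j,\ S_{\sigma_j}\ge\varepsilon\}$. Then $D_{j+1}\subset D_j$. The event $D_j\cap\{\sigma_j=r_i\}$ belongs to $\F_{r_i}$, and on it $A_{r_i,x}$ excludes $D_{j+1}$. By \eqref{flat}, $\PP(D_{j+1})\le(1-\varepsilon^k)\PP(D_j)$. Hence
$$\PP(N>j,\ S_x\ge\varepsilon)\le(1-\varepsilon^k)^j.$$
Along the dyadic partitions $N$ is nondecreasing, and this bound shows that its limit is finite on $\{S_x>0\}$. The claim follows by right-continuity.
\end{proof}

The next lemma finds real powers of $S$ at a time that has no quiet interval on one side. Its last step is the familiar comparison of powers in an ordered semigroup.

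\begin{lem}\label{lem:active}
Let $\tau>0$, and suppose that one of the following holds:

(a) no interval $[\tau,x]$ with $x>\tau$ is quiet;

(b) no interval $[r,\tau]$ with $0<r<\tau$ is quiet.

\noindent Then $\E[S_\tau^b\mid\F_r]\in\X_r$ for all real $b\ge1$ and all $0<r<\tau$. In case (a), also $S_\tau^b\in\X_\tau$.
\end{lem}
\begin{proof}
Let $[p,q]$ be an interval that is not quiet, and let $0<s,s'<e^{-q}$. For each $n$, the function $r\mapsto\E[S_r^{n+1}/S_p^n]$ is continuous on $[p,q]$. Its value at $p$ is $e^{-p}>s$, and its value at $q$ tends to $0$ as $n\to\infty$. So there are $n$ and $r\in(p,q)$ such that $R=S_r^{n+1}/S_p^n$ has mean $s$. By Lemma \ref{lem:basic},
$$\E[R\mid\F_p]=\xi_p(s),\qquad X:=\E[RS_{-\log s'}\mid\F_p]=\E[R\,\xi_r(s')\mid\F_p]\in\X_p.$$
Here $\E X\le s$. Since $0\le R\le1$,
\begin{equation}\label{approx}
\|X-\xi_p(s)\xi_p(s')\|_1\le\|\xi_r(s')-\xi_p(s')\|_1.
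\end{equation}

Now fix $0<s,s'<e^{-\tau}$. In case (a), take $p=\tau$, let $q\downarrow\tau$, and put $\mathcal G=\F_\tau$. In case (b), take $q=\tau$, let $p\uparrow\tau$, and put $\mathcal G=\sigma(\bigcup_{p<\tau}\F_p)$. Define $\eta(0)=0$ and
$$\eta(w)=\E[S_{-\log w}\mid\mathcal G]\quad(0<w\le e^{-\tau}),\qquad\mathcal Y=\{\eta(w):0\le w\le e^{-\tau}\}.$$
Like $\X_t$, the set $\mathcal Y$ is closed and totally ordered.

In both cases $\xi_p(w)\to\eta(w)$ and $\xi_r(s')\to\eta(s')$ in $L^1$, by backward martingale convergence in (a) and forward martingale convergence in (b). The first convergence is uniform in $w\in[0,e^{-\tau}]$, since all the maps are isometries. As $X=\xi_p(\E X)$, the distance from $X$ to $\mathcal Y$ tends to $0$. Thus \eqref{approx} gives $\eta(s)\eta(s')\in\mathcal Y$, and by continuity $\mathcal Y$ is closed under multiplication. Also $\eta(e^{-\tau})=S_\tau$; in case (b) this follows from $S_\tau=\lim_{p\uparrow\tau}S_p$.

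Let $b=m/n\ge1$ be rational and let $Y=\eta(\E S_\tau^b)$. Both $Y^n$ and $S_\tau^m$ belong to $\mathcal Y$, so either $Y\le S_\tau^b$ a.s.\ or $Y\ge S_\tau^b$ a.s. Their means agree, hence $S_\tau^b=Y\in\mathcal Y$. By closedness, $S_\tau^b\in\mathcal Y$ for all real $b\ge1$. The lemma follows because $\F_r\subset\mathcal G$ for $r<\tau$, and $\mathcal Y=\X_\tau$ in case (a).
\end{proof}

It remains to carry this property backwards across quiet intervals. We do so by log-convexity, as in the proof of the Bohr--Mollerup theorem.

\begin{lem}\label{lem:power}
Let $t>0$. If $[t,x]$ is not quiet for some $x>t$, then $S_t^b\in\X_t$ for all real $b\ge1$.
\end{lem}
\begin{proof}
Let $\tau=\inf\{x>t:[t,x]\text{ is not quiet}\}$. If $\tau=t$, apply case (a) of Lemma \ref{lem:active}. Suppose that $\tau>t$. By Lemma \ref{lem:quiet}(2), case (a) holds if $[t,\tau]$ is quiet, and case (b) holds otherwise. In either case,
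\begin{equation}\label{back}
\E[S_\tau^b\mid\F_r]\in\X_r\qquad(b\ge1,\ 0<r<\tau).
\end{equation}

Fix an integer $n\ge1$ and a real number $c>0$. Since $\E S_\tau^n>\E S_\tau^{n+1}$, there is $r\in(t,\tau)$ with $\E S_\tau^n\ge\E S_r^{n+1}$. By \eqref{chain},
\begin{equation}\label{low}
\E[S_\tau^n\mid\F_r]\ge S_r^{n+1}.
\end{equation}
Put
$$Q=\PP(A_{t,r}\mid\F_t),\qquad X(b)=\E[\mathbf 1_{A_{t,r}}S_\tau^b\mid\F_t]\quad(b\ge1).$$
The interval $[t,r]$ is quiet, so $Q>0$ on $\{S_t>0\}$ by \eqref{flat}. From \eqref{low} we get $X(n)\ge S_t^{n+1}Q$.

For every integer $j\ge1$, \eqref{back} and Lemma \ref{lem:basic}(1) give $\E[S_r^jS_\tau^b\mid\F_r]\in\X_r$, and so $\E[S_r^jS_\tau^b\mid\F_t]\in\X_t$. Dividing by $S_t^j$, using Lemma \ref{lem:basic}(2), and letting $j\to\infty$, we obtain $X(b)\in\X_t$.

The variables $X(b)$ are moments of a random measure on $[0,1]$ with total mass $Q$. By log-convexity of moments, on $\{S_t>0\}$ and for $b\ge n$,
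$$\frac{X(b+c)}{X(b)}\ge\Big(\frac{X(n)}{Q}\Big)^{c/n}\ge S_t^{\,c+c/n}.$$
Together with $S_\tau\le S_t$, this gives
\begin{equation}\label{sand}
S_t^{\,c+c/n}X(b)\le X(b+c)\le S_t^{\,c}X(b)\qquad(b\ge n).
\end{equation}

The function $b\mapsto\E X(b)$ is positive and continuous and tends to $0$. The positive sequence $\E S_t^m$ also tends to $0$. Hence there are $b\ge n$ and an integer $m\ge1$ with $\E X(b)=\E S_t^m$, and then $X(b)=S_t^m$ by \eqref{chain}. By \eqref{sand}, the variable $X(b+c)/S_t^{m-1}$ lies between $S_t^{1+c+c/n}$ and $S_t^{1+c}$. It belongs to $\X_t$ by Lemma \ref{lem:basic}(2). Letting $n\to\infty$ shows that $S_t^{1+c}\in\X_t$.
\end{proof}

\subsection{The characterization}

\begin{thm}\label{thm:main}
Let $T$ be a symmetric irreducible copula.

(1). If $T$ is separating, then $T$ is iterable if and only if it is a branching copula.

(2). If $T$ is iterable and not separating, then there is $v\in(0,1)$ such that its de Finetti measure is a.s.\ purely atomic on $[0,v)$.
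\end{thm}
\begin{proof}
(1). Sufficiency is Theorem \ref{thm:suff}. Let $T$ be iterable and separating. By Lemma \ref{lem:quiet}(1) and Lemma \ref{lem:power}, $S_t^b\in\X_t$ for all $t>0$ and $b\ge1$. Put
$$Z_t=-\log S_t,\qquad L_t(b)=\E S_t^b.$$
Lemma \ref{lem:basic}(3) gives (G1). If $0<s\le e^{-t}$ and $b=L_t^{-1}(s)$, then $\xi_t(s)=S_t^b$ by \eqref{chain}. Therefore
$$T(s,e^{-t})=\E[S_t\,\xi_t(s)]=L_t(1+b),$$
which is \eqref{br}. It remains to prove (G2).

For $0<t\le x$ we have $0<L_x\le L_t$, so $f_{t,x}=L_t^{-1}\circ L_x$ is defined on $(0,\infty)$. It is increasing and real-analytic, and $f_{t,x}(b)\ge b$. It is jointly continuous in $(t,x,b)$, because $L_t(b)$ is jointly continuous and strictly decreasing in $b$. We claim that
\begin{equation}\label{mart}
\E[S_x^b\mid\F_t]=S_t^{f_{t,x}(b)}\qquad(b>0).
\end{equation}
For $b\ge1$, the two sides are elements of $\X_t$ with the same mean. Their integrals over any event in $\F_t$ are analytic in $b>0$, so the identity extends to all $b>0$.

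Equation \eqref{mart} provides a transition law only from the states that $Z_t$ actually takes. We obtain the Bernstein property by subdividing time. Fix $t<x$ and choose $K$ with $\PP(Z_x\le K)>0$. For a partition $t=t_0<\dots<t_m=x$, put $f_i=f_{t_{i-1},t_i}$ and $g_i=f_i-\id$. The event $\{Z_{t_{i-1}}\le K\}$ has positive probability. On it, by \eqref{mart}, a regular conditional law of $Z_{t_i}-Z_{t_{i-1}}$ given $\F_{t_{i-1}}$ a.s.\ has Laplace transform $\exp(-Z_{t_{i-1}}g_i)$. Hence there is $z_i\in(0,K]$ such that $e^{-z_ig_i}$ is the Laplace transform of a law on $[0,\infty]$. Then
$$\tilde g_i=\frac{1-e^{-z_ig_i}}{z_i}$$
is a Bernstein function, and $0\le g_i-\tilde g_i\le Kg_i^2/2$. With $\tilde f_i=\id+\tilde g_i$, we have $\tilde f=\tilde f_1\circ\dots\circ\tilde f_m\in\B$.

Fix $b>0$, and put $b_m=b$ and $b_{i-1}=\tilde f_i(b_i)$. By backward induction,
$$b\le b_i\le f_{t_i,x}(b)\le f_{t,x}(b).$$
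By uniform continuity on compact sets, $\varepsilon=\max_ig_i(b_i)$ tends to $0$ with the mesh of the partition. Once $K\varepsilon\le1$, we have $g_i(b_i)\le2\tilde g_i(b_i)=2(b_{i-1}-b_i)$, and so $\sum_ig_i(b_i)\le2f_{t,x}(b)$. Since $|L_r'|\le1/b$ on $[b,\infty)$ for every $r$, and $L_{t_i}=L_{t_{i-1}}\circ f_i$,
\begin{align*}
0\le L_t(\tilde f(b))-L_x(b)&=\sum_{i=1}^m\Big[L_{t_{i-1}}\big(\tilde f_i(b_i)\big)-L_{t_{i-1}}\big(f_i(b_i)\big)\Big]\\
&\le\frac{K}{2b}\sum_{i=1}^mg_i(b_i)^2\le\frac{K\varepsilon f_{t,x}(b)}{b}.
\end{align*}
Thus $\tilde f\to f_{t,x}$ pointwise as the mesh tends to $0$, and $f_{t,x}\in\B$.

(2). By Lemma \ref{lem:quiet}(1), there is $t>0$ such that every interval $[t,x]$ is quiet. Put $v=e^{-t}$, and let $a$ be the left endpoint of the support of $G$. Then $S_x>0$ whenever $e^{-x}>a$. By Lemma \ref{lem:quiet}(3), a.s.\ the restriction of $G$ to $[e^{-x},v)$ has finite support for every rational $x>t$ with $e^{-x}>a$. So $G$ is carried by a countable set on $(a,v)$. On $[0,a]$ it is carried by $\{a\}$.
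\end{proof}

\begin{rem}\label{rem:exotic}
The separation condition cannot be omitted from Theorem \ref{thm:main}(1). Let
$$\Theta(y)=c\sum_{j\in\mathbb Z}e^{j}\exp(-e^jy),\qquad y>0,$$
with $c$ chosen so that $\Theta(1)=e^{-1}$. Define a symmetric function by setting, for $0<u\le v\le1$,
\begin{equation}\label{exotic}
T(u,v)=\begin{cases}uv,&v\ge e^{-1},\\ \Theta\big(e\,\Theta^{-1}(u)+\Theta^{-1}(v)-1\big),&v\le e^{-1},\end{cases}
\end{equation}
and $T=0$ on the axes. Then $T$ is an irreducible iterable copula, but it is not a branching copula. This is proved in Appendix A.
\end{rem}

\subsection{The singular component of an iterable copula}

The next theorem assumes neither irreducibility nor separation.

\begin{thm}\label{thm:sing}
Let $T$ be a symmetric copula that puts no mass on the main diagonal. Then $T$ is iterable if and only if it is an ordinal sum of strict Archimedean copulas with completely monotone inverse generators. In particular, every iterable copula that is not associative puts positive mass on the main diagonal.
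\end{thm}
\begin{proof}
Sufficiency follows from Example \ref{ex:aff} and Proposition \ref{prop:ord}. For necessity, the components of $T$ are iterable and have no diagonal mass, so we may assume that $T$ is irreducible. Since
$$0=\PP(U_1=U_2)=\E\sum_uG(\{u\})^2,$$
the measure $G$ has no atoms, and $S$ has continuous paths. As $\E G([0,v))=v>0$ for every $v\in(0,1)$, Theorem \ref{thm:main}(2) shows that $T$ is separating. Thus \eqref{mart} holds.

Fix $0<t<x$. By \eqref{mart}, the process
$$N_r=S_r^{f_{r,x}(1)},\qquad t\le r\le x,$$
is a martingale. Both $r\mapsto S_r$ and $r\mapsto f_{r,x}(1)$ are continuous and monotone, and $(z,b)\mapsto z^b$ is Lipschitz on $[0,1]\times[1,f_{t,x}(1)]$. Hence $N$ is continuous and has finite variation. Such a martingale is constant in time (Revuz and Yor, 1999, Proposition IV.1.2). Therefore $Z_x=f_{t,x}(1)Z_t$.

It follows that $Z_t=a(t)Z_1$ for every $t>0$, with a deterministic $a(t)\in(0,\infty)$. From $e^{-t}=\E S_t=L_1(a(t))$ we obtain $L_1(0+)=1$ and $a(t)=L_1^{-1}(e^{-t})$. By \eqref{mom},
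$$T(u,v)=L_1\big(L_1^{-1}(u)+L_1^{-1}(v)\big),$$
and $L_1$ is completely monotone. The last assertion holds because ordinal sums of Archimedean copulas are associative.
\end{proof}

\begin{rem}\label{rem:FGM}
Diagonal mass alone does not make a copula iterable. Xie et al.\ (2017b, Example 2.1) showed that the TF-FGM copula
$$T(u,v)=u\sqrt v\,\big(1+\theta(1-u)(1-\sqrt v)\big),\qquad u\le v,\quad0<\theta\le1,$$
has diagonal mass $(5+\theta)/15$. Its iterate $T^{[3]}$ is not a copula, as shown in Appendix B.
\end{rem}

\section{Iterable extreme-value copulas and their tail dependence}

A copula is an extreme-value copula if $T(u^a,v^a)=T(u,v)^a$ for all $a>0$. Its ordered iterates inherit this identity. Hence an iterable extreme-value copula defines an exchangeable max-stable sequence, of the kind represented in general by Mai (2020b), whose law is computed recursively from its bivariate margin. We write $\lambda_U(T)=2-\lim_{u\uparrow1}(1-T(u,u))/(1-u)$ for the upper tail dependence coefficient.

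The copula $M$ is clearly iterable. All other cases are given by the following theorem.

\begin{thm}\label{thm:ev}
For $B\in\B$, put $\Lambda(b)=\exp\int_1^b dc/B(c)$ and
\begin{equation}\label{ev}
T_B(e^{-x},e^{-t})=T_B(e^{-t},e^{-x})=\exp\Big\{-t\,\Lambda\big(1+\Lambda^{-1}(x/t)\big)\Big\},\qquad0<t\le x.
\end{equation}
Then $B\mapsto T_B$ is a bijection from $\B$ onto the set of symmetric iterable extreme-value copulas other than $M$. If $(U,V)$ has distribution $T_B$, then
\begin{equation}\label{coef}
\lambda_U(T_B)=2-\exp\int_1^2\frac{db}{B(b)},\qquad \PP(U=V)=\frac{2B(1)}{B(2)}-1.
\end{equation}
\end{thm}
\begin{proof}
(1). We first show that $T_B$ is iterable. Let $\theta\ge1$ be the drift of $B$. Since $B(c)\sim\theta c$ at infinity, $\Lambda$ increases to $\infty$. For $h\ge0$ put $F_h(b)=\Lambda^{-1}(e^h\Lambda(b))$. Then $\partial_hF_h=B\circ F_h$ and $F_0=\id$. The function $B$ is Lipschitz on each half-line $[b,\infty)$ with $b>0$, so the Euler approximations converge: $F_h$ is the pointwise limit of the $n$-fold compositions of $\id+hB/n$. Thus $F_h\in\B$.

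For all $h$ we have $\int_{F_h(1)}^{F_h(b)}dc/B(c)=\log\Lambda(b)$. Both endpoints tend to $\infty$ with $h$, so $F_h(b)/F_h(1)\to\Lambda(b)^\theta$. Hence $\Lambda^\theta$ is a Bernstein function. So is $\Lambda$, because $1/\theta\le1$. As $\Lambda$ is unbounded and $\Lambda(1)=1$, the family $L_t=e^{-t\Lambda}$ satisfies (G1). It satisfies (G2) with $f_{t,x}=F_{\log(x/t)}$. Its branching copula is \eqref{ev}, which is an extreme-value copula. By Theorem \ref{thm:suff}, $T_B$ is iterable, differs from $M$, and determines $\Lambda$ and hence $B=\Lambda/\Lambda'$.

(2). Conversely, let $T\ne M$ be a symmetric iterable extreme-value copula. Then $\delta_n(u)=u^{\theta_n}$ for some numbers $\theta_n$, and $\theta_2>1$, so $T$ is irreducible. Lemma \ref{lem:basic}(3) gives $\theta_n\to\infty$. Also $\E S_t^{n+1}\ge\E S_t^n\,\E S_t$, so $\theta_{n+1}\le\theta_n+1$. For $0<t<x$ and any $k$, it follows that $x\theta_n>t\theta_{n+k}$ for large $n$. Thus $T$ is separating, and by Theorem \ref{thm:main} it has a branching generator $(L_t)$.

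Since $L_t(n)=e^{-t\theta_n}$, the Laplace transforms $L_tL_x$ and $L_{t+x}$ agree at the positive integers, and therefore everywhere. As $L_t$ is monotone in $t$, we get $L_t=e^{-t\Lambda}$ with $\Lambda=-\log L_1$. This function is positive, smooth and concave, with $\Lambda'>0$ and $\Lambda(1)=1$. By (G2),
$$B:=\frac{\Lambda}{\Lambda'}=\lim_{h\downarrow0}\frac{f_{1,e^h}-\id}{h}$$
is a Bernstein function. Concavity and positivity of $\Lambda$ give $B(b)\ge b$. So $B\in\B$ and $T=T_B$.

(3). From $T_B(u,u)=u^{\Lambda(2)}$ we get the first formula in \eqref{coef}. For the second, put $X=-\log U$, $Y=-\log V$ and $\ell(t,x)=t\Lambda(1+\Lambda^{-1}(x/t))$. For $x>t$,
$$\PP(Y>x\mid X=t)=e^{t-\ell(t,x)}\,\partial_t\ell(t,x).$$
As $x\downarrow t$, we have $\ell(t,x)\to t\Lambda(2)$ and
$$\partial_t\ell(t,x)\to\Lambda(2)-\frac{\Lambda'(2)}{\Lambda'(1)}=\Lambda(2)\Big(1-\frac{B(1)}{B(2)}\Big).$$
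Integrating against $e^{-t}dt$ gives $\PP(Y>X)=1-B(1)/B(2)$. The formula follows by symmetry.
\end{proof}

\begin{example}
(Affine $B$) The choice $B(b)=\theta b$, $\theta\ge1$, gives the Gumbel copula. The choice $B(b)=b+c$, $c\ge0$, gives the Cuadras--Aug\'e copula $(u\wedge v)(u\vee v)^\alpha$ with $\alpha=1/(1+c)$, and \eqref{coef} returns its diagonal mass $(1-\alpha)/(1+\alpha)$. More generally, $B(b)=\theta(b+c)$ gives
$$-\log T_B(e^{-x},e^{-t})=\Big(x^\theta+\frac{t^\theta}{1+c}\Big)^{1/\theta},\qquad t\le x.$$
These are the TF-Gumbel copulas with power functions $\phi$ and $\psi$, simulated in Xie et al.\ (2017b).
\end{example}

\begin{example}
(Non-affine $B$) Let $\alpha,\gamma\in(0,1)$ and
$$B(b)=\frac1\alpha\Big(b+\frac{1-\gamma}{\gamma}\,b^{1-\alpha}\Big).$$
Then $\Lambda(b)=1-\gamma+\gamma b^\alpha$ and, for $t\le x$,
$$-\log T_B(e^{-x},e^{-t})=(1-\gamma)t+\Big((\gamma t)^{1/\alpha}+\big(x-(1-\gamma)t\big)^{1/\alpha}\Big)^{\alpha}.$$
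Sorting $d$ arguments and applying this formula $d-1$ times yields an extreme-value copula for every $d$. The exponents $f_{t,x}$ are not affine for $t<x$. By uniqueness of the generator, these copulas lie outside Example \ref{ex:aff}.
\end{example}

\section{Conclusions}

Ordered iteration poses Kimberling's question for every symmetric bivariate copula, including TF copulas with an arbitrary base. For irreducible separating copulas, the iterates are copulas in all dimensions exactly when they come from a nondecreasing continuous-state branching process. This yields complete classifications among copulas without diagonal mass and among extreme-value copulas. In particular, an iterable copula can fail to be associative only by having a singular component along the main diagonal. The irreducible iterable copulas that are not separating have a de Finetti measure that is purely atomic near $0$. They include examples that are not branching copulas, and their classification remains open.

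\appendix

\section{Proof of Remark \ref{rem:exotic}}

The function $\Theta$ is a decreasing bijection of $(0,\infty)$, and $\Theta(ey)=e^{-1}\Theta(y)$. Let $W$ take the value $e^j$ with probability $c\,e^{j+1}\exp(-e^j)$, $j\in\mathbb Z$, so that $\E e^{-yW}=e\,\Theta(1+y)$. Let $N$ be an independent Poisson process with rate one. For $t\ge1$ put $y(t)=\Theta^{-1}(e^{-t})-1$, and define
$$Z_t=t\quad(0<t\le1),\qquad Z_t=1+N\Big(\frac{W\,y(t)}{1-e^{-1}}\Big)\quad(t\ge1).$$
For $t_1\ge\dots\ge t_d\ge1$, the independent increments of $N$ give
$$\E e^{-Z_{t_1}-\dots-Z_{t_d}}=e^{-d}\,\E\exp\Big(-W\sum_{i=1}^de^{1-i}y(t_i)\Big)=\Theta\Big(e^{d-1}+\sum_{i=1}^de^{d-i}y(t_i)\Big).$$
The argument $z_d$ of $\Theta$ satisfies $z_1=\Theta^{-1}(e^{-t_1})$ and $z_{d+1}=ez_d+y(t_{d+1})$. This is the recursion \eqref{iter} for the second line of \eqref{exotic}. Each further time $t_i\le1$ multiplies the expectation by $e^{-t_i}$, in agreement with the first line. Hence \eqref{rep} holds. Since $Z$ is nondecreasing, $T$ is an iterable copula, as in the proof of Theorem \ref{thm:suff}. Irreducibility is clear from \eqref{exotic}.

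Suppose that $T$ is a branching copula. The mixed moments in \eqref{rep} determine the finite-dimensional laws of $Z$, so $Z$ satisfies \eqref{csbp}. Fix $t>1$ and put $z=1+y(t)/(1-e^{-1})$. For $x>t$ and $h=y(x)-y(t)$, Bayes' formula gives
$$\E\big[e^{-(Z_x-Z_t)}\mid Z_t=1+j\big]=\frac{\Theta^{(j)}(z+h)}{\Theta^{(j)}(z)},\qquad j=0,1.$$
By \eqref{csbp}, the value for $j=1$ is the square of the value for $j=0$. Since $h>0$ is arbitrary, $\Theta'/\Theta^2$ is constant on $(z,\infty)$, so $1/\Theta$ is affine there. The relation $\Theta(ey)=e^{-1}\Theta(y)$ then forces $\Theta(y)$ to be a constant multiple of $1/y$ on $(0,\infty)$. That is the Laplace transform of a multiple of Lebesgue measure, whereas $\Theta$ is the Laplace transform of a discrete measure. This is a contradiction.

\section{Proof of Remark \ref{rem:FGM}}

For $s\le v<1$ and $w=\sqrt v$, write $T(s,v)=q_w(s)=\kappa s-\eta s^2$, where $\kappa=w(1+\theta(1-w))$ and $\eta=\theta w(1-w)$. For $z>w$, the $T^{[3]}$-volume of $[0,s]\times[w^2,z^2]^2$ is
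$$q_z(q_z(s))-2q_z(q_w(s))+q_w(q_w(s)).$$
It vanishes at $z=w$. Its derivative in $z$ at that point is
$$q_w'(q_w(s))\,(\partial_wq_w)(s)-(\partial_wq_w)(q_w(s))=-s^2\kappa^2(1-\kappa)^2\,\frac{d}{dw}\Big(\frac{\eta}{\kappa(1-\kappa)}\Big)+O(s^3).$$
The function
$$\frac{\eta}{\kappa(1-\kappa)}=\frac{\theta}{(1+\theta-\theta w)(1-\theta w)}$$
has a positive derivative on $(0,1)$. Hence the volume is negative for small $s>0$ and $z$ close to $w$.

\end{document}
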